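# A Counting Problem in the Sequential Design of Experiments

Claude

*Autonomous unpublished manuscript*

*The Bernoulli Gittins index is #P-hard, for a fixed smooth prior and data written in binary*

## 1. INTRODUCTION

Thompson (1933) asked how trials should be divided between two treatments whose merits are still being learned. Bellman (1956), following work of Johnson and Karlin (see Bradt, Johnson and Karlin, 1956), treated the case in which one success probability $s$ is known and returns are discounted by a factor $a$. He proved that after $m$ successes and $n$ failures the unknown machine should be kept when $s$ is below a critical number $s(m,n)$. He left open the analytic form of this number, and recommended successive approximations for computing it. Gittins and Jones (1974) later showed that the same numbers, now called Gittins indices, solve the problem for any number of independent machines.

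No formula has been found, even for the uniform prior. There are asymptotic results and approximations (Kelly, 1981; Chang and Lai, 1987; Brezzi and Lai, 2002), and there are good numerical methods (see Edwards, 2019; Scully and Terenin, 2025). The standard method truncates the functional equation, and its cost grows like a power of $1/(1-a)$. A formula of the usual kind could be evaluated in time polynomial in the number of digits of $m$, $n$ and $a$.

In this paper we show that no such evaluation is possible unless every counting problem in the class #P can be solved in polynomial time, which would imply P = NP. Fix any prior that has a positive, four times continuously differentiable density on some interval. When $m,n,a$ are written in binary, it is #P-hard to compute $s(m,n)$ to within $(1-a)^{4+\varepsilon}$. Choosing an exactly optimal machine is also #P-hard, both in Bellman's problem and with two independent unknown machines.

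The reason lies in the analytic form itself. At certain states with $m+n$ roughly $(1-a)^{-3/2}$, we show that $s(m,n)$ is, up to a smaller error, an explicit smooth function plus a weighted sum over the lattice points between a line and a parabola. This sum counts the roots of a quadratic congruence.

The hardness results known to us for bandit problems, such as that of Papadimitriou and Tsitsiklis (1999) for restless bandits, build a hard instance from many arms or specially designed transitions. Here the model is fixed, and the instance consists of three numbers. The closest work in spirit is that of Christensen and Fischer (2019), who show that certain stopping problems for random walks have value functions with a dense set of corners, and take this as evidence against closed forms. Spitzer's series, which gives our smooth term, was used in a bandit problem with a two-point prior by Keener (1985). The idea of encoding subset sums in a quadratic congruence is due to Manders and Adleman (1978).

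We formulate the problem in § 2 and collect the needed consequences of the functional equation in § 3. The two theorems are stated in § 4. In § 5 we estimate the return of a fixed policy. The theorems are proved in § 6 and § 7, and their scope is discussed in § 8.

## 2. FORMULATION OF THE PROBLEM

Machine I pays one unit with an unknown probability $r$, whose prior distribution is $F$. Machine II pays one unit with a known probability $s$. A unit received $k$ trials from now is worth $a^k$, where $0<a<1$, and the expected total is to be maximized. We put $H=1/(1-a)$.

The prior is fixed throughout, and satisfies the following condition.

**(S)** *On some open interval $J\subset(0,1)$, $F$ has a positive density $g$ with four continuous derivatives.*

Nothing is assumed outside $J$. Every beta distribution satisfies (S).

A *state* $z=(m,n)$ records the successes and failures of machine I. We write $E_z$ for expectation given $z$, under which the law of $r$ is proportional to $r^m(1-r)^n\,dF(r)$. We write $P_r$ for probability when $r$ is given. The number of successes in the next $k$ trials of machine I is $S_k$, and the resulting state is $z_k$.

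Integers are written in binary, and rationals as pairs of integers. A task is *#P-hard* if every function in #P can be computed in polynomial time with the help of any oracle that performs the task. We use the standard fact that the following problem is #P-complete (Simon, 1977; Valiant, 1979): given positive integers $w_0,w_1,\dots,w_d$, count the sets $T\subset\{1,\dots,d\}$ with $\sum_{i\in T}w_i=w_0$.

## 3. THE FUNCTIONAL EQUATION AND AN APPROXIMATE POLICY

The optimal return satisfies Bellman's equation

$$f(z)=\max\{E_zr+aE_zf(z_1),\ s/(1-a)\}.$$

Let $A(z,s)$ be the first expression minus the second, and let $A^+,A^-\ge0$ be its positive and negative parts. Then $|A|\le H$ and

$$A(z,s)=E_zr-s+aE_zA^+(z_1,s).\tag{3.1}$$

A *rule* is a stopping time $\tau\ge1$, possibly infinite, of the sequence of future outcomes. Put

$$W_\tau(r)=\sum_{k\ge0}a^kP_r(\tau>k),\qquad R_\tau(z)=\frac{E_z[rW_\tau(r)]}{E_zW_\tau(r)}.$$

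Thus $1\le W_\tau\le H$, and $W_\tau$ does not depend on the state. It is classical (Gittins, 1979) that

$$A(z,s)=\max_\tau\,(R_\tau(z)-s)E_zW_\tau,\qquad s(z)=\max_\tau R_\tau(z).\tag{3.2}$$

The first maximum is attained by $\tau(z,s)=\min\{k\ge1:s(z_k)\le s\}$, and $A(z,s)$ has the sign of $s(z)-s$. Bellman's inequalities $s(m+1,n)\ge s(m,n)\ge s(m,n+1)$ show that $s(m,n)$ is nondecreasing in $m$ when $m+n$ is fixed.

Substituting $A^+=A+A^-$ repeatedly in (3.1) gives the loss incurred by any rule:

$$A(z,s)-(R_\tau(z)-s)E_zW_\tau=E_z\Big[\sum_{0<k<\tau}a^kA^-(z_k,s)+a^\tau A^+(z_\tau,s)\Big].\tag{3.3}$$

We shall apply this to a rule with a straight boundary. Given $t\in(0,1)$, put

$$X_k=S_k-kt,\qquad \tau_0=\min\{k\ge1:X_k<0\},\qquad W_0=W_{\tau_0},\qquad \sigma=R_{\tau_0}.$$

The identity of Sparre Andersen and Spitzer (Spitzer, 1956; Feller, 1971, XII.7) states that $1-E_ra^{\tau_0}=\exp\{-\sum_{k\geq 1} a^kP_r(X_k<0)/k\}$. Hence $\sigma$ is explicit:

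$$W_0(r)=\exp\Big\{\sum_{k\ge1}\frac{a^k}{k}P_r(S_k\ge kt)\Big\},\qquad 
\sigma(m,n)=\frac{\int r^{m+1}(1-r)^nW_0(r)\,dF(r)}{\int r^m(1-r)^nW_0(r)\,dF(r)}.\tag{3.4}$$

## 4. STATEMENT OF RESULTS

**Theorem 1.** *Let $F$ satisfy (S), and let $\varepsilon>0$. With all data written in binary, each of the following tasks is #P-hard.*

*(a) Given $m,n$ and a rational $a\in(0,1)$, find a rational number within $(1-a)^{4+\varepsilon}$ of $s(m,n)$.*

*(b) Given $m,n$ and rational $a,s\in(0,1)$, name a machine that is optimal for the next trial.*

*(c) Suppose that both success probabilities are unknown, independent and distributed according to $F$. Given the successes and failures of each machine and a rational $a\in(0,1)$, name a machine that is optimal for the next trial.*

*In (b) and (c), ties may be broken arbitrarily.*

The theorem rests on an expansion of $s(m,n)$ at special states, which we now describe.

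Fix a compact interval $J_0\subset J$ with rational endpoints, a quadratic irrational $\omega$ in its interior, and a large integer $\nu$. Below, $C$ and $c$ denote positive constants depending only on $F$, $J_0$ and $\omega$. Let $M$ be a large integer. Take the first pair of consecutive convergents $p''/q''$, $p'/q'$ of $\omega$ with $q'>M^{9\nu}$ and $p'q''-p''q'=1$. Put

$$p=M^\nu p'+p'',\qquad q=M^\nu q'+q'',\qquad t=p/q,\qquad v=t(1-t).$$

Since $\omega$ has bounded partial quotients, $q\asymp M^{10\nu}$ and $q'\asymp q^{9/10}$. Let $\|\cdot\|$ denote distance to the nearest integer. We have $\|k\omega\|\ge c/k$ and $|t-\omega|\le2/q'^2$, so that

$$k\ge1,\quad \|kt\|\le\eta\quad\Longrightarrow\quad k\ge c\min(1/\eta,\ q').\tag{4.1}$$

We describe a state by its *time* $N=m+n$ and its *height* $x=m-tN$. Since $p'q-pq'=1$, the vectors $u=(p,q-p)$ and $u'=(p',q'-p')$ form a basis of $\mathbb Z^2$, and

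$$ju+iu'\ \text{ has time }jq+iq'\text{ and height }i/q.\tag{4.2}$$

Put

$$H_0=Mq,\qquad D(H)=2^{-5/2}v^{1/2}H^{3/2}.$$

Let $z_0$ be a state whose time and height satisfy

$$|N_0-q(MD(H_0))^{1/3}|\le1,\qquad |x_0+(vH_0/2)^{1/2}|\le1.\tag{4.3}$$

Then $N_0\asymp M^{5/6}q^{3/2}$.

Fixed powers of $M$ will not matter. We write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le M^\kappa Y$ for all large $M$, with an exponent $\kappa$ independent of $\nu$. Thus $\log q\lesssim1$, and a quantity $O^*(q^{-1/10})$ is smaller than any prescribed power of $1/M$ once $\nu$ is large. When the symbol occurs in a hypothesis, the exponent in the conclusion and the required size of $\nu$ may depend on the exponent in the hypothesis. The proofs have finitely many such steps, so one value of $\nu$ serves for all. A quantity is *negligible* if it is $O(q^{-d})$ for every $d$.

Finally, with $\sigma$ given by (3.4) for $a=1-1/H$, define

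$$\gamma(H)=q(N_0+q)[\sigma(z_0)-\sigma(z_0+u)]-1/M,\tag{4.4}$$

$$\Psi(y)=\sum_{i\ge0}(y-i)^++\sum_{i<0}(i-y)^+.$$

The function $\Psi$ is continuous and piecewise linear, and its slope increases by one at each integer.

**Theorem 2.** *Let $F$ satisfy (S), and let $\nu$ be large. If $H-H_0\lesssim q^{1/2}$ and $\gamma=\gamma(H)\lesssim1$, then*

$$s(z_0)=\sigma(z_0)+\frac{1}{\sqrt{2\pi v}\;q^{5/2}N_0}\Big[\sum_{j\ge1}j^{-3/2}e^{-j/M}\,\Psi\Big(\gamma j+\frac{j^2}{M}\Big)+O^*(q^{-1/10})\Big].\tag{4.5}$$

In § 7 we show how to choose $H$ so that $\gamma$ is very close to any prescribed number in $[0,1]$.

## 5. THE RETURN OF A FIXED POLICY

Put $K=H_0\log^2q$. The contribution of trials after the $K$-th is negligible whenever $H\le 3H_0/2$.

Let $\mathcal D$ be the set of complex pairs $(x,N)$ with $|x|\le H_0^{1/2}$ and $|N-N_0|\le N_0/2$. Let $\mathcal D'$ be the same set with both radii halved. We allow complex values so that Cauchy's inequalities can be used to differentiate error terms.

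**Lemma 1.** *Let $H$ be real, with $|H-H_0|\le H_0/2$. For each rule $\tau$ there are a number $\beta_\tau\lesssim q^{1/2}$ and an analytic function $\tilde R_\tau$ on $\mathcal D$, differing negligibly from $R_\tau$ at the states in $\mathcal D$, such that*

$$N(\tilde R_\tau-t)=x+\beta_\tau+O^*(1).\tag{5.1}$$

*At these states,*

$$E_zW_\tau=W_\tau(t)\,(1+O^*(q^{-1/4})).\tag{5.2}$$

*The estimates are uniform in $\tau$. The function $\tilde\sigma=\tilde R_{\tau_0}$ is analytic also in $H$ on the complex disc $|H-H_0|\le H_0/2$. There it satisfies*

$$N(\tilde\sigma-t)=x+\beta(H)-\frac{D(H)}N+O^*(q^{-1/4}),\tag{5.3}$$

*where $\beta$ is analytic and $\beta(H)=(vH/2)^{1/2}+O(1)$.*

*Proof.* Let $\ell=\log(gW_\tau)$. We first show that on $J_0$

$$\ell^{(d)}\lesssim q^{d/2},\qquad 1\le d\le4.\tag{5.4}$$

The $d$-th derivative of $r^S(1-r)^{k-S}$ is at most $C(|S-kr|+\sqrt k)^d$ times the function itself. In the series for $W_\tau^{(d)}$, the paths with $k>K$ or $|S-kr|>\sqrt K\log q$ contribute negligibly, by discounting and Hoeffding's inequality. As $W_\tau\ge1$, we obtain $W_\tau^{(d)}\lesssim q^{d/2}W_\tau$, which gives (5.4). For $\tau_0$ and complex $H$ we have $|a|\le1-c/H_0$. By (3.4), the $d$-th derivative of $\log W_0$ is then at most $C\sum|a|^kk^{d/2-1}$, so (5.4) holds again.

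The likelihood of $r$ relative to $t$ is $\exp(x\theta(r)-NI(r))$, where

$$\theta(r)=\log\frac{r(1-t)}{t(1-r)},\qquad I(r)=t\log\frac tr+(1-t)\log\frac{1-t}{1-r}.$$

Put $\rho=r-t$, and let $U$ be the interval $|\rho|\le N_0^{-1/2}\log q$, on which $\rho\lesssim q^{-3/4}$. Outside the interior of $U$ we have $N_0I\ge2\log^2q$ and $|\theta|\le C(\sqrt I+I)\le CN_0^{1/2}I$. There the likelihood has modulus at most $\exp(-N_0I/4)$ throughout $\mathcal D$, which is negligible. On $U$, each of $x\theta$, $\ell(r)-\ell(t)$ and $N(I-\rho^2/2v)$ is $O^*(q^{-1/4})$.

Define

$$\langle h\rangle=\int_Uh\,e^{\ell+x\theta-NI}dr\Big/\int_Ue^{\ell+x\theta-NI}dr.$$

The weight is $e^{\ell(t)-N\rho^2/2v}(1+O^*(q^{-1/4}))$, and $\operatorname{Re}N\ge|N|/3$. Comparison with the Gaussian integral shows that the denominator has modulus of order $|e^{\ell(t)}|N_0^{-1/2}$, and that

$$|\langle h\rangle|\le C\sup_U|h|,\qquad \langle\rho^2\rangle=\frac vN(1+O^*(q^{-1/4})).$$

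Therefore $\tilde R_\tau=t+\langle\rho\rangle$ is analytic and differs negligibly from $R_\tau$ at states. The posterior mass outside $U$ is negligible, and (5.2) follows from (5.4).

Put $\psi=r(1-r)\ell'+1-2r$. The derivative of $r(1-r)e^{\ell+x\theta-NI}$ is $(\psi+x-N\rho)e^{\ell+x\theta-NI}$. Integrating over $U$ gives, up to negligible boundary terms,

$$N\langle\rho\rangle=x+\langle\psi\rangle.$$

By (5.4), $\psi^{(d)}\lesssim q^{(d+1)/2}$ for $0\le d\le3$. Hence $\langle\rho\rangle\lesssim q^{-1}$, and Taylor's formula gives

$$N\langle\rho\rangle=x+\psi(t)+\psi'(t)\langle\rho\rangle+\frac{v\psi''(t)}{2N}+O^*(q^{-1/4}).\tag{5.5}$$

This proves (5.1), with $\beta_\tau=\psi(t)$.

For $\tau_0$, differentiation of (3.4) gives

$$(\log W_0)'=\sum_{k\ge1}a^kb_k(r),\qquad b_k(r)=P_r(S_{k-1}=\lceil kt\rceil-1).$$

At $r=t$, Stirling's formula and direct differentiation give

$$b_k=(2\pi vk)^{-1/2}(1+O(1/k)),\qquad b_k'/b_k=O(1),\qquad b_k''/b_k=-k/v+O(1).$$

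Comparison with integrals gives, uniformly on the disc,

$$\sum a^kk^{-1/2}=(\pi H)^{1/2}+O(1),\qquad \sum a^kk^{1/2}=\tfrac12\pi^{1/2}H^{3/2}+O(H_0^{1/2}).$$

Consequently

$$\ell'(t)=(H/2v)^{1/2}+O(1),\qquad \ell''(t)=O(H_0^{1/2}),\qquad \ell'''(t)=-(H/2v)^{3/2}+O(H_0^{1/2}).$$

Thus $\psi(t)=(vH/2)^{1/2}+O(1)$, $\psi'(t)=O(H_0^{1/2})$ and $v\psi''(t)/2=-D(H)+O(H_0^{1/2})$. Substitution in (5.5) proves (5.3). ∎

We record two further facts. By the Berry–Esseen theorem, $P_t(X_k\ge0)=\frac12+O(k^{-1/2})$. For real $H$, (3.4) therefore gives

$$W_0(t)\asymp H^{1/2}.\tag{5.6}$$

Next let $z\in\mathcal D'$, and consider a sequence of $k\lesssim q$ outcomes with $X_k\lesssim1$. Its probability given $z$ equals its $P_t$-probability multiplied by

$$E_z\exp(X_k\theta-kI)=1+O^*(q^{-1/2}),\tag{5.7}$$

where $X_k$ is held at its given value. Indeed, the exponent is $O^*(q^{-1/2})$ on $U$, and the rest of the integral is negligible because the final state lies in $\mathcal D$.

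The next lemma uses standard arguments from fluctuation theory. We include them because uniformity in $t$ is needed.

**Lemma 2.** *For $k\geq 1$, $y\ge1$ and $|w|\le y$,*

$$P_t\big(\min_{l\le k}X_l\ge-y\big)\le Cyk^{-1/2},\qquad P_t\big(\min_{l\le k}X_l\ge-y,\ X_k=w\big)\le Cy^2k^{-3/2}.\tag{5.8}$$

*If $1\le k\lesssim q$ and $w\lesssim1/q$ is a possible value of $X_k$, then*

$$P_t(X_l\ge0\text{ for }0<l<k,\ X_k=w)=(2\pi v)^{-1/2}k^{-3/2}(1+O^*(q^{-9/10})).\tag{5.9}$$

*Proof.* Let $\zeta$ be the exit time of $X$ from $[-y,\sqrt k]$. By optional stopping, the exit is upward with probability at most $(y+1)/\sqrt k$, and $vE\zeta=EX_\zeta^2\le(y+1)(\sqrt k+1)$. Markov's inequality now gives the first bound. The same proof applies to $-X$.

For the second bound, cut the path into three nearly equal parts. The first part stays above $-y$, and the sums of the last part, read backward, stay below $2y$. These independent events each have probability at most $Cy/\sqrt k$. Given the outer parts, the middle part must have one prescribed sum, which has probability at most $C/\sqrt k$.

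For (5.9), consider the $k$ cyclic shifts of the steps of a path ending at $w$. At least one satisfies $X_l\ge lw/k$ for all $0<l<k$, and at most one satisfies all these inequalities strictly. Hence $P_t(X_k=w)/k$ lies between the probabilities of the strict event and the weak event.

A path that belongs to one of these two events or to the event in (5.9), but not to all three, stays above $-|w|$ and has $|X_l|\le|w|$ at some time $0<l<k$. By (4.2) there are $O^*(1)$ possible values of $l$, and each of $l$, $k-l$ and $k$ is at least $q'$. By (5.8), such paths have total probability at most

$$C\sum_l l^{-3/2}(k-l)^{-3/2}\lesssim k^{-3/2}q'^{-3/2}.$$

Finally, $P_t(X_k=w)=(2\pi vk)^{-1/2}(1+O(1/k))$ by Stirling's formula. ∎

## 6. PROOF OF THEOREM 2

Throughout this section $H$ is real and $H-H_0\lesssim q^{1/2}$. The assumption on $\gamma$ is used only in the last step.

Call a state *near* if $x-x_0\lesssim1$ and $N-N_0\lesssim q$. Near states lie in $\mathcal D'$, since $v\le1/4$. By (4.3), (5.1) and (5.3), they satisfy

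$$s(z)-t\lesssim q^{-1},\qquad \sigma(z)-t\lesssim q^{-3/2}.\tag{6.1}$$

**A first bound on the optimal boundary.** Let $z,z'$ be states in $\mathcal D'$, with $N'-N=k\ge1$ and $x'-x=y$. On $\mathcal D'$, the error term in (5.1) has $x$-derivative $O^*(q^{-1/2})$ and $N$-derivative $O^*(q^{-3/2})$. Therefore

$$N'(R_\tau(z')-t)-N(R_\tau(z)-t)=y+O^*(|y|q^{-1/2}+kq^{-3/2}).$$

This is uniform in $\tau$, so it also holds for the maxima over $\tau$. Putting $\xi=|s-t|+q^{-3/2}$, we obtain, for any $s$,

$$N'(s(z')-s)=N(s(z)-s)+y+O^*(|y|q^{-1/2}+k\xi).\tag{6.2}$$

Suppose that $z$ is near and that $\eta=N|s(z)-s|\lesssim1$. Then $\xi\lesssim q^{-1}$, so $k\xi\lesssim1$ for $k\le K$. Hence there is a number $y_0$, with $1\le y_0\lesssim1$, such that for $1\le k\le K$

$$s(z')>s\ \text{ if }y>y_0,\qquad s(z')<s\ \text{ if }y<-y_0.\tag{6.3}$$

For $|y|\le y_0+1$ this follows from (6.2). For larger $|y|$ it follows from Bellman's monotonicity.

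During the first $K$ trials, therefore, $\tau(z,s)$ stops no later than the first time that $X_k<-y_0$. By (5.8) and (5.2), $E_zW_{\tau(z,s)}\lesssim q^{1/2}$. The same bound holds for $\tau(z,s(z))$. Using the first rule in (3.2) when $s\le s(z)$, and the second when $s>s(z)$, we get

$$A(z,s)\lesssim q^{1/2}|s(z)-s|.\tag{6.4}$$

**Lemma 3.** *If $z$ is near and $N|s(z)-s|\lesssim q^{-1/2}$, then*

$$0\le\frac{A(z,s)}{E_zW_0}-(\sigma(z)-s)\lesssim\frac{q^{-5/4}}{N_0}.\tag{6.5}$$

*In particular, $0\le s(z)-\sigma(z)\lesssim q^{-5/4}/N_0$ at every near state.*

*Proof.* Apply (3.3) with $\tau=\tau_0$. Its right side is a sum over later states $z'$, at relative time $k$ and relative height $y$. The term for $z'$ is the product of $a^k$, the probability of reaching $z'$ without having stopped earlier, and a loss. The loss is $A^-(z',s)$ if $y\ge0$ and $A^+(z',s)$ if $y<0$. The terms with $k>K$ have a negligible sum.

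Call $z'$ *wrong* if $k\le K$ and its term is not zero. Then $y(s(z')-s)\le0$. By (6.3), $|y|\le y_0$, and (6.2) then gives

$$|y|+N'|s(z')-s|\lesssim\eta+k\xi.\tag{6.6}$$

Bound the loss by (6.4) at $z'$, and the probability by (5.7) and (5.8). Divide by $E_zW_0$, which is at least $cq^{1/2}$ by (5.2) and (5.6). Apart from a negligible amount, the middle expression in (6.5) is

$$\lesssim N_0^{-1}\sum_{z'\text{ wrong}}k^{-3/2}(\eta+k\xi).\tag{6.7}$$

We use this bound twice. First take $s=s(z)$, so that $\eta=0$ and $\xi\lesssim q^{-1}$. There are $O^*(1)$ wrong states for each $k$, so the sum is $O^*(q^{-1/2})$. Hence $s(z)-\sigma(z)\lesssim q^{-2}$, and (6.1) improves to $s(z)-t\lesssim q^{-3/2}$.

Now take any $s$ as in the lemma. We have $\xi\lesssim q^{-3/2}$, so $\eta+k\xi\lesssim q^{-1/2}$. By (6.6), every wrong state has $y\lesssim q^{-1/2}$, and there is at most one for each $k$. By (4.1), the times of the wrong states are separated from zero and from each other by at least $\Lambda$, where $1/\Lambda\lesssim q^{-1/2}$. The sum in (6.7) is therefore $\lesssim q^{-1/2}\Lambda^{-3/2}\lesssim q^{-5/4}$. ∎

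**The parabola.** Put

$$\Phi(x,N)=N[\tilde\sigma(x,N)-\tilde\sigma(x_0,N_0)],\qquad \tilde\gamma(H)=-q^2\,\partial_N\Phi(x_0,N_0).$$

For $x-x_0\lesssim1$ and $N-N_0\lesssim q$, Cauchy's inequalities applied to (5.3) give $\partial_x\Phi=1+O^*(q^{-3/4})$ and

$$\partial_N^2\Phi=-\frac{2D(H)}{N^3}+O^*(q^{-13/4})=-\frac2{Mq^3}+O^*(q^{-13/4}).$$

The last equality is the reason for the choice of $N_0$ in (4.3). Thus, for $y\lesssim1$ and $k\lesssim q$,

$$q\Phi(x_0+y,N_0+k)=qy\,(1+O^*(q^{-3/4}))-\tilde\gamma\,\frac kq-\frac1M\Big(\frac kq\Big)^2+O^*(q^{-1/4}).\tag{6.8}$$

Taking $y=0$ and $k=q$, we find

$$\gamma(H)=\tilde\gamma(H)+O^*(q^{-1/4}).\tag{6.9}$$

**The sum over wrong states.** Now assume that $\gamma\lesssim1$. Take $z=z_0$ and $s=s(z_0)$, and put $Q(j)=\gamma j+j^2/M$. Write a later near state as $z'=z_0+ju+iu'$, so that $y=i/q$ and $k=jq+iq'$.

By Lemma 3, $qN'(s(z')-s)$ differs from the left side of (6.8) by $O^*(q^{-1/4})$. Hence every wrong state has $|i|\le i_0$, for some $i_0\lesssim1$. We may take $i_0$ larger than $|Q(j)|$ for all $0\le j\le K/q+1$.

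Consider any $z'$ with $|i|\le i_0$ and $1\le k\le K$. Then $j\ge0$, $k/q=j+O^*(q^{-1/10})$ and $N'|s(z')-s|\lesssim1/q$. Lemma 3 applies at $z'$. Together with (5.2) and (6.8), it gives

$$\frac{qN_0\,A(z',s)}{W_0(t)}=i-Q(j)+O^*(q^{-1/10}).\tag{6.10}$$

If $j=0$, then $i\ge1$ and $A(z',s)>0$, so there is no loss. If $j\ge1$, then by (5.7) and (5.9) the discounted probability of reaching $z'$ without having stopped earlier is

$$(2\pi v)^{-1/2}(jq)^{-3/2}e^{-j/M}(1+O^*(q^{-1/10})).$$

By (6.10), the loss at $z'$, in units of $W_0(t)/qN_0$, is $(Q(j)-i)^+$ for $i\ge0$ and $(i-Q(j))^+$ for $i<0$, with error $O^*(q^{-1/10})$. These main terms sum over $i$ to $\Psi(Q(j))$. There are only $O^*(1)$ pairs $(i,j)$, and the terms with $j\ge K/q-1$ have a negligible sum.

Since $A(z_0,s)=0$, the left side of (3.3) is $(s(z_0)-\sigma(z_0))E_{z_0}W_0$. Dividing by $E_{z_0}W_0$ and using (5.2), we obtain (4.5). ∎

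## 7. PROOF OF THEOREM 1

For integers $M$ and $B$, put

$$Z(M,B)=\sum_{j\ge1,\ M\mid j(j+B)}j^{-1/2}e^{-j/M}.$$

We first show that $Z$ counts subset sums, by a variant of the construction of Manders and Adleman. We then recover $Z$ from nine values of the index.

**Lemma 4.** *From positive integers $w_0,\dots,w_d$ one can construct, in polynomial time, integers $0\le B<M$ and a rational $\lambda\in(0,1)$ such that $\sqrt{\lambda M}\,Z(M,B)$ is within $1/4$ of the number of sets $T\subset\{1,\dots,d\}$ with $\sum_{i\in T}w_i=w_0$. One may require $M$ to exceed any given constant.*

*Proof.* Put $L=4(w_0+\dots+w_d)$ and $\lambda=2^{-2d-10}/L$. Let $M_0,\dots,M_d$ be the least powers of the first $d+1$ primes that exceed both $\lambda^{-2}$ and the given constant. Let $M$ be their product. Of two consecutive integers at least one is prime to $M_i$. We can therefore choose $e_i$ prime to $M_i$ with

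$$\Big|\frac{e_0}{M_0}-\lambda+\frac{w_0}L\Big|\le\lambda^2,\qquad \Big|\frac{e_i}{M_i}-\frac{w_i}L\Big|\le\lambda^2\quad(1\le i\le d).$$

Take $B\equiv-\sum_ie_iM/M_i\pmod M$. All these numbers have polynomially many digits.

Since $B$ is prime to the prime power $M_i$, the latter divides $j(j+B)$ exactly when $j\equiv0$ or $j\equiv-B\pmod{M_i}$. By the Chinese remainder theorem, the roots modulo $M$ form $2^{d+1}$ classes, one for each $T\subset\{0,\dots,d\}$:

$$j/M\equiv\sum_{i\in T}e_i/M_i\pmod1.$$

Let $\alpha_T\in(0,1]$ represent this sum modulo one. If $T$ consists of $0$ together with a solution of the subset sum problem, then $|\alpha_T-\lambda|\le(d+1)\lambda^2$. If $T$ is empty, then $\alpha_T=1$. In every other case the sum is within $2\lambda$ of a nonzero multiple of $1/L$ lying in $[-\frac14,\frac14]$, so $\alpha_T\ge1/(2L)$.

The class with representative $\alpha$ contributes to $\sqrt M\,Z$ the amount

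$$\sum_{l\ge0}(\alpha+l)^{-1/2}e^{-\alpha-l},$$

which is within $1$ of $\alpha^{-1/2}$. Hence $\sqrt{\lambda M}\,Z$ differs from the number of solutions by at most

$$2^d(d+1)\lambda+2^{d+1}\sqrt\lambda\,(\sqrt{2L}+1)<1/4.\qquad∎$$

**Proof of (a).** We may assume that $\varepsilon\le1/10$. By Lemma 4, it suffices to find $Z(M,B)$ to within $1/M$ for large $M$.

Construct $p$, $q$ and $z_0$ as in § 4. Since $\omega$ and $\nu$ are fixed, this takes polynomial time. Every value of $H$ used below is rational and exceeds $q$, so the oracle's error is at most $q^{-4-\varepsilon}$.

We first adjust the discount factor so that $\gamma$ is close to $B/M$. By (5.3) and the definition of $\tilde\gamma$,

$$\tilde\gamma(H)=\frac{q^2}{N_0}\big[x_0+(vH/2)^{1/2}+O^*(1)\big]$$

on the complex disc $|H-H_0|\le H_0/2$. Put $\Gamma=(q^2/N_0)(v/8H_0)^{1/2}$, and note that both $\Gamma$ and $1/\Gamma$ are $O^*(1)$. From (4.3) and Cauchy's inequality,

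$$\tilde\gamma(H_0)\lesssim q^{1/2},\qquad \tilde\gamma'(H)=\Gamma\,(1+O^*(q^{-1/2}))\quad\text{for }H-H_0\lesssim q^{1/2}.\tag{7.1}$$

Let $\hat\gamma(H)$ be the result of replacing $\sigma(z_0)$ and $\sigma(z_0+u)$ in (4.4) by the oracle's values for $s(z_0)$ and $s(z_0+u)$. By Lemma 3 and (6.9), $\hat\gamma=\tilde\gamma+O^*(q^{-1/4})$ in the range of (7.1). Define, rounding each time to a multiple of $1/q$,

$$H_1=H_0+\frac{B/M-\hat\gamma(H_0)}\Gamma,\qquad H_2=H_1+\frac{B/M-\hat\gamma(H_1)}\Gamma.$$

By (7.1), $H_1-H_0\lesssim q^{1/2}$ and $\tilde\gamma(H_1)-B/M\lesssim1$. A second application gives $H_2-H_1\lesssim1$ and $\tilde\gamma(H_2)-B/M\lesssim q^{-1/4}$. This step uses four calls to the oracle.

Put $\delta=M^{-3}$, and let $h$ be a multiple of $1/q$ within $1/q$ of $\delta/\Gamma$. Then

$$\gamma(H_2+lh)=B/M+l\delta+O^*(q^{-1/4}),\qquad l=-2,\dots,2.$$

Ask the oracle for $s(z_0)$ at these five values of $H$. Let $\Delta$ be the fourth difference of the answers, formed with the coefficients $(c_{-2},\dots,c_2)=(1,-4,6,-4,1)$.

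The smooth term of (4.5) almost disappears from $\Delta$. Indeed, $\tilde\sigma(x_0,N_0)-t$ is analytic in $H$ and is $O^*(q^{-1})$ on a disc of radius $H_0/2$. Its fourth difference with step $h\lesssim1$ is therefore $O^*(q^{-5})$. Since $q^{5/2}N_0\lesssim q^4$, Theorem 2 yields

$$\sqrt{2\pi v}\;q^{5/2}N_0\,\Delta=\sum_{j\ge1}j^{-3/2}e^{-j/M}\sum_{l=-2}^2c_l\,\Psi\Big(\frac{j(j+B)}M+l\delta j\Big)+O^*(q^{-\varepsilon}).\tag{7.2}$$

Here we have also used $|\Psi'(y)|\le|y|+1$ to replace $\gamma$ by $B/M+l\delta$.

The terms with $j>M^2/2$ contribute $O(e^{-M/4})$, both to (7.2) and to $Z$. For $j\le M^2/2$ we have $|l\delta j|\le1/M$. If $M$ does not divide $j(j+B)$, the five arguments of $\Psi$ lie in one closed interval between consecutive integers, and the inner sum vanishes. If $M$ divides $j(j+B)$, they are centred on a single corner of $\Psi$, and the inner sum is

$$\sum_lc_l\,(l\delta j)^+=-2\delta j.$$

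Thus the right side of (7.2) equals

$$-2\delta Z(M,B)+O(e^{-M/4})+O^*(q^{-\varepsilon}).$$

Fix $\nu$ so large that the total error is less than $M^{-4}$ for all large $M$. The left side of (7.2) can be computed to within $M^{-4}$ in polynomial time. Dividing by $-2\delta$, we obtain $Z(M,B)$ to within $1/M$. This proves (a).

**Proof of (b).** If machine I is optimal at $z$, then $s(z)\ge s$. If machine II is optimal, then $s(z)\le s$. Bisection in $s$ therefore finds $s(z)$ to within $H^{-5}$ with $O(\log H)$ calls, and (a) applies.

**Proof of (c).** For independent machines and geometric discounting, the optimal first choices are exactly the machines of largest index (Gittins and Jones, 1974; Berry and Fristedt, 1985, Chapter 6).

Given a rational $s\in J_0$, give the second machine a state $z'=(m',n')$ with $m'+n'=N'\ge H^{14}$ and $m'/N'=s$. By (S) and Laplace's method, $E_{z'}|r-s|\le CN'^{-1/2}$, uniformly for $s\in J_0$. Since $1\le W_\tau\le H$, (3.2) gives

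$$|s(z')-s|\le H\,E_{z'}|r-s|\le CH^{-6}.$$

The oracle thus compares $s(z)$ with $s$, with an error of at most $CH^{-6}$. All the indices requested in the proof of (a) lie in $J_0$, by (6.1). Bisection in $J_0$ finds each of them to within $H^{-5}$, and the proof is complete. ∎

## 8. DISCUSSION

For the uniform prior, successive approximations give $k$ digits of $s(m,n)$ in time polynomial in $H$, $k$ and the length of the input. Theorem 1 shows that $H$ cannot be replaced here by $\log H$, unless all of #P is computable in polynomial time. Under the same proviso, no expression for $s(m,n)$ by series, integrals or special functions can be evaluated in time polynomial in the number of digits. The reduction never evaluates $F$, so no choice of prior satisfying (S) avoids the difficulty.

The theorem concerns exact decisions and high accuracy in the worst case. The hard decisions are near ties, at which a wrong choice costs very little. This agrees with the practical success of approximate indices. At the states used here, Lemma 3 shows that the explicit formula (3.4) is already correct to within $O^*(q^{-11/4})$.

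The proof follows Bellman's advice to begin with an approximate policy. The straight boundary supplies the smooth term of (4.5), and its first correction supplies the arithmetic term. The exponent $3/2$ enters because the curvature of the boundary, of order $H^{3/2}/N^3$, becomes visible on the lattice within $H$ trials when it exceeds $H^{-3}$.

Three questions remain open. We do not know whether there is a polynomial algorithm when $m+n\ge H^{3/2+\varepsilon}$, whether $s(0,0)$ is already hard as a function of $a$ alone, or whether the same hardness holds for one unknown machine and a fixed number of undiscounted trials.
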